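# Oracle variable selection for count regression over whole contamination neighbourhoods

Claude

*Autonomous unpublished manuscript*

## Summary

Robust penalized estimators for Poisson regression have oracle properties at the model and in neighbourhoods that shrink to it. We ask whether these properties can hold when a fixed fraction of the means is multiplied by factors with an arbitrary unknown distribution. For the usual M-estimators they cannot: unless the gross-error sensitivity grows exponentially in the reciprocal of the mean, an arbitrarily small mean-preserving contamination creates a spurious variable. We then construct a loss, based on comparing pairs of counts after binomial thinning, that is convex, has a bounded score and is Fisher-consistent for every mixing distribution. Its penalized version coincides with the oracle estimator at the minimax signal strength. No moment of the responses and no bound on the linear predictor is needed, and further gross errors are allowed. Finally, we show that thinning identities exhaust the information in the model. This gives an estimator that is semiparametrically efficient when the mixing distribution is unspecified, and that loses nothing to oracle maximum likelihood at the Poisson and negative binomial models.

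*Some key words:* Binomial thinning; Contamination neighbourhood; Lasso; Mixed Poisson model; Oracle estimator; Rank regression; Semiparametric efficiency.

## 1. Introduction

In the linear model, robustness and consistency can be had together. If the errors are independent of the covariates, the rank criterion of Jaeckel (1972) is convex, has a bounded score and identifies the slopes whatever the error distribution. Its penalized version therefore keeps its oracle properties when a fixed fraction of the errors is contaminated (Wang et al., 2020). Count regression has no additive error, and its robust estimators are instead centred at an assumed distribution (Cantoni & Ronchetti, 2001; Aeberhard et al., 2014; Valdora & Yohai, 2026).

Avella-Medina & Ronchetti (2018) took this approach to high dimensions. For a local minimizer of a nonconvex penalized quasilikelihood with $k=o(n^{1/3})$ active variables, they obtained oracle properties at the model and in shrinking neighbourhoods, and a bias bound in a fixed neighbourhood. Related proposals include those of Valdora & Agostinelli (2025) and Kang & Kang (2026). Avella-Medina & Ronchetti (2018, § 3·2) also noted that oracle properties survive any contamination that leaves the score unbiased, and suggested that heavy-tailed Poisson mixtures with the correct mean are of this kind. In their simulations, a fixed fraction of the means is multiplied by 5 or 10. This raises the question of whether a robust procedure can have exact oracle properties under all such contaminations.

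Existing methods do not settle it. Poisson pseudolikelihood tolerates multiplicative heterogeneity (Gourieroux et al., 1984), but it has unbounded influence and needs a finite variance for the root-$n$ rate; see Lerasle & Roche (2026) for finite-sample results. Gurmu et al. (1999) proved consistency of a series estimator with an unspecified mixing density. Estimators for latent variable models in the style of Tsiatis & Ma (2004) are efficient at a working model. Maximum rank correlation (Han, 1987; Han et al., 2017) is nonconvex and estimates only the direction of the coefficient vector.

In this paper, we first show that robust quasilikelihood, and a wide class of other bounded M-estimators, fails to have the property, even if the contamination preserves the mean. We then construct a convex loss that has it, and establish optimal variable selection uniformly over the mixing distribution. Last, we attain the semiparametric efficiency bound of the mixed Poisson regression model. To our knowledge, neither such a loss nor such an estimator was previously available.

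The construction has several antecedents. Li & Tibshirani (2013) and Brill et al. (2020) subsample counts to a common observed sequencing depth before applying a Wilcoxon test. Honoré & Powell (1994) censor pairs of observations artificially to make them exchangeable, and Lin et al. (1998) rescale time in counting processes whose event times are observed. We thin each pair of counts by an amount that depends on the unknown parameter, and integrate the resulting score to a loss. All proofs are in the Appendix.

## 2. Penalized M-estimators under multiplicative contamination

### 2·1. *The model and its neighbourhoods*

Let $\mathcal P(\mu)$ denote the Poisson distribution, with mass function $\mathrm{po}(y;\mu)$. We consider

$$
y\mid x,\nu\sim\mathcal P\{\nu\exp(x^{\rm T}\beta_0)\},\qquad \nu\sim G, \tag{1}
$$

where $x\in\mathbb R^d$, the unobserved factor $\nu\geq0$ is independent of $x$, and $G$ is unknown. Writing $\delta_v$ for a point mass, we always assume $G\ne\delta_0$. An intercept is absorbed into $G$. The support $S$ of $\beta_0$ has $k$ elements.

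The contamination neighbourhood of the Poisson model of radius $\alpha<1$ consists of

$$
G=(1-\alpha)\delta_1+\alpha H,\qquad H\text{ arbitrary}. \tag{2}
$$

Model (1) also contains the negative binomial, Poisson-lognormal and zero-inflated models, and models in which $y$ has no finite moment. The conditional mass function of $y$ is $p_s(y)=\int\mathrm{po}(y;s\nu)\,{\rm d}G(\nu)$, where $s=\exp(x^{\rm T}\beta_0)$.

### 2·2. *An impossibility result*

Robust M-estimators for Poisson regression typically solve

$$
\sum_{i=1}^n w(x_i)\,\varphi(y_i,\mu_i)\,(1,x_i^{\rm T})^{\rm T}=0,\qquad \mu_i=\exp(a+x_i^{\rm T}\beta), \tag{3}
$$

with $w>0$. One might hope that contamination of the form (2) moves only the intercept $a$. We examine this under the following conditions.

*Condition* 1. The function $\varphi(y,\mu)$ is continuous in $\mu$, and is bounded in $y$ locally uniformly in $\mu$. For $y\sim\mathcal P(\mu)$, $E\{\varphi(y,\mu)\}=0$ and $b(\mu)=E\{(y-\mu)\varphi(y,\mu)\}>0$.

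*Condition* 2. The gross-error sensitivity $\gamma(\mu)=\sup_y|\varphi(y,\mu)|/b(\mu)$ satisfies $\mu\log\gamma(\mu)\to0$ as $\mu\to0$.

Condition 1 expresses Fisher consistency and bounded influence. Condition 2 excludes only exponential growth in $1/\mu$. For robust quasilikelihood with Huber's function, $\varphi$ is an affine function of $1(y\ge1)$ when $\mu$ is small, so that $\gamma(\mu)\le e^\mu/\mu$.

THEOREM 1. *Assume Conditions 1 and 2, and let $x=(x_1,x_2,x_1x_2)^{\rm T}$ with $(x_1,x_2)$ uniform on $\{0,1\}^2$. There exist a parameter $(a_0,\beta_0)$ with $\beta_{03}=0$, a compact neighbourhood $\mathcal O$ of it, and a two-point distribution $H$ with mean one, such that the following holds for all sufficiently small $\alpha>0$. If $y\mid x,\nu\sim\mathcal P\{\nu\exp(a_0+x^{\rm T}\beta_0)\}$ and $\nu$ has distribution* (2), *then the population version of* (3) *has no solution in $\mathcal O$ with $\beta_3=0$.*

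The population score is thus bounded away from zero on $\mathcal O\cap\{\beta_3=0\}$, and the sample score converges to it uniformly. Now add a penalty whose subgradients tend uniformly to zero, such as the lasso or smoothly clipped absolute deviation penalty with $\lambda_n\to0$. With probability tending to one, every stationary point in $\mathcal O$ contains the spurious interaction. In particular, preserving the mean does not make a robust score unbiased. A numerical instance is given in § 4·1.

The growth rate in Condition 2 is sharp. Let $L_y$ be the Laguerre polynomial and $J_0$ the Bessel function. The score $\varphi(y,\mu)=J_0(2)-L_y(1/\mu)$ has $\gamma(\mu)=O(e^{1/(2\mu)})$, and its expectation under $\mathcal P(s)$ is $J_0(2)-J_0\{2(s/\mu)^{1/2}\}$ (Szegő, 1975, equations 5.1.16 and 7.21.3). This depends only on $s/\mu$, so a small contamination is absorbed by the intercept. Such an oscillating score is of little practical use, and we turn instead to pairs of observations.

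## 3. Thinned rank regression

### 3·1. *A convex robust loss*

Let $p\circ y$ denote a binomial variable with index $y$ and probability $p$, and let $\mathrm{bi}(m;y,p)$ be its mass function. Since thinning a Poisson variable rescales its mean,

$$
\sum_y p_s(y)\,\mathrm{bi}(m;y,\theta)=p_{\theta s}(m)\qquad(0<\theta\le1) \tag{4}
$$

for every $G$. Two responses therefore acquire the same distribution once the one with the larger linear predictor is thinned by the right amount.

Fix a twice continuously differentiable density $q$ on $\mathbb R$ with compact support in $[0,\infty)$, and let $W$ and $W'$ be independent draws from it. For counts $y,y'$ and real $t$, with positive and negative parts $t_+$ and $t_-$, define

$$
\psi(y,y',t)=E\,\mathrm{sign}\big(e^{-W-t_+}\circ y-e^{-W'-t_-}\circ y'\big).
$$

Here $\mathrm{sign}(0)=0$, and the expectation is over $W$, $W'$ and two independent thinnings, so $\psi$ is nonrandom. Our loss is

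$$
\rho_n(\beta)=-\binom n2^{-1}\sum_{i<j}\int_0^{(x_i-x_j)^{\rm T}\beta}\psi(y_i,y_j,t)\,{\rm d}t. \tag{5}
$$

The variables $W$ and $W'$ smooth the loss without causing bias, because they merely replace $\nu$ by $\nu e^{-W}$. Zhou et al. (2024) use an analogous device in the linear model.

For two independent observations $(x,y)$ and $(x',y')$, write $z=x-x'$ and $\eta=\min(x^{\rm T}\beta_0,x'^{\rm T}\beta_0)$.

THEOREM 2. *There is a constant $C$, depending only on $q$, such that the following hold.*

(a) *The function $\psi$ is bounded by one in absolute value, and is nonincreasing and $C$-Lipschitz in $t$. Hence $\rho_n$ is convex and continuously differentiable for every dataset.*

(b) *Under* (1), *for every $G$ there is a function $\kappa:\mathbb R\to(0,C]$ such that*

$$
\big|E\{\psi(y,y',z^{\rm T}\beta_0+t)\mid x,x'\}+\kappa(\eta)t\big|\le Ct^2\qquad(t\in\mathbb R).
$$

(c) *Under* (1), *if $E\|x\|_2<\infty$ and $x$ is not concentrated on a hyperplane, then $\beta_0$ is the unique minimizer of $E\{\rho_n(\beta)\}$, for every $G$.*

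No consistency correction is needed in (5). The constant in (b) involves neither $G$ nor the size of the counts, which is why the next results are uniform.

### 3·2. *Oracle properties in high dimensions*

We now also allow gross errors that depend arbitrarily on the covariates. The observations are independent and identically distributed, with

$$
y\mid x\sim(1-\epsilon)\,p_{\exp(x^{\rm T}\beta_0)}+\epsilon V_x, \tag{6}
$$

where $V_x$ is any distribution on the nonnegative integers. The following conditions involve a constant $K\geq1$.

*Condition* 3. The mixing distribution satisfies $G([1/K,K])\ge1/K$.

*Condition* 4. For every unit vector $v$, $E\exp\{(z^{\rm T}v)^2/K^2\}\le2$ and $E\{(z^{\rm T}v)^2\,1(\eta\ge-K)\}\ge1/K$.

Condition 3 holds over the whole neighbourhood (2) with $K=1/(1-\alpha)$, even if $\alpha>1/2$. Condition 4 requires a sub-Gaussian design that is nondegenerate where the means are not tiny. For centred normal covariates whose covariance eigenvalues are bounded away from zero and infinity, it holds with a single $K$ for all $\beta_0\in\mathbb R^d$. No irrepresentability condition is imposed.

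We use the multistage lasso of Zhang (2013); see also Fan et al. (2018). Set $A_0=\emptyset$ and $T=\lceil\log_2n\rceil$, and for $t=1,\ldots,T$ compute

$$
\beta^{(t)}\in\arg\min_\beta\Big\{\rho_n(\beta)+\lambda\sum_{j\notin A_{t-1}}|\beta_j|\Big\},\qquad A_t=\{j:|\beta^{(t)}_j|>\tau\}. \tag{7}
$$

Let $\hat\beta$ minimize $\rho_n$ among vectors supported on $A_T$. Every step is a convex problem, and any minimizer may be used. An oracle estimator is a minimizer of $\rho_n$ among vectors supported on $S$. Define

$$
r_n=\Big(\frac{\log d}{n}\Big)^{1/2},\qquad M=E\{\kappa(\eta)zz^{\rm T}\},\qquad \xi=E\{\nabla\rho_n(\beta_0)\}-\nabla\rho_n(\beta_0).
$$

We take $d\ge n\ge5$ and $k\ge1$. If $d<n$, the upper bounds hold with $n$ in place of $d$.

THEOREM 3. *Assume* (6) *and Conditions 3 and 4. There are positive constants $c_0,C_0,C_1$, depending only on $K$ and $q$, such that if $\lambda\ge C_0r_n$ and $k^{1/2}\lambda+\epsilon\le c_0$, then the following hold with probability at least $1-2/d$.*

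(a) *The lasso estimator exists and satisfies $\|\beta^{(1)}-\beta_0\|_2\le C_1(k^{1/2}\lambda+\epsilon)$.*

(b) *If $\tau\ge C_1(\lambda+k\lambda^2+\epsilon)$ and $\min_{j\in S}|\beta_{0j}|\ge2\tau$, then all the minimizers exist and $A_T=S$. Thus $\hat\beta$ is an oracle estimator, and*

$$
\|\hat\beta-\beta_0\|_\infty\le C_1(\lambda+k\lambda^2+\epsilon),\qquad
\|\hat\beta_S-\beta_{0S}-M_{SS}^{-1}\xi_S\|_2\le C_1(k\lambda^2+\epsilon).
$$

The multiplicative contamination contributes no bias and affects the bounds only through $K$. The gross errors contribute a bias of order $\epsilon$, free of both $k$ and $d$.

Let $Q=4\,\mathrm{var}[E\{z\psi(y,y',z^{\rm T}\beta_0)\mid x,y\}]$. For a unit vector $v\in\mathbb R^k$ put $\sigma_n^2=v^{\rm T}M_{SS}^{-1}Q_{SS}M_{SS}^{-1}v$, which is bounded by a constant depending only on $K$ and $q$.

COROLLARY 1. *Consider a sequence of problems satisfying the assumptions of Theorem 3*(b) *with $K$ fixed, $k\lambda^2+\epsilon=o(n^{-1/2})$ and $\sigma_n\to\sigma$. Then the following properties hold:*

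(a) *sparsity, i.e., $\mathrm{pr}(\mathrm{supp}\,\hat\beta=S)\to1$;*

(b) *asymptotic normality, i.e., $n^{1/2}v^{\rm T}(\hat\beta_S-\beta_{0S})\to N(0,\sigma^2)$ in distribution.*

Here $G$ and $\beta_0$ may change with $n$. With $\lambda\asymp r_n$, the requirement on the sparsity is $k=o(n^{1/2}/\log d)$.

For bounded designs, outliers in the covariates can be accommodated too, at the cost of a factor $k^{1/2}$.

COROLLARY 2. *Suppose that $\|x\|_\infty\le B$, and that an adversary replaces at most $\epsilon'n$ observations by arbitrary points obeying the same bound. If $\lambda\ge32B\epsilon'$, Theorem 3 holds for the altered sample with $\epsilon+Bk^{1/2}\epsilon'$ in place of $\epsilon$, and with $\xi$ computed from the original sample.*

### 3·3. *Optimality of the signal strength*

When $k^2\log d=O(n)$, Theorem 3 requires signals of order $r_n+\epsilon$. Neither term can be improved over the designs allowed by Condition 4. Let $e_j$ denote the $j$th coordinate vector.

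THEOREM 4. *Let $x$ be uniform on $\{-1,1\}^d$, $G=\delta_1$, $r_n\le1$ and $\epsilon\le1/2$. There is an absolute constant $c>0$ such that, if $0<b\le c(r_n+\epsilon)$, every selector $\hat S$ has $\mathrm{pr}(\hat S\ne S)\ge1/3$ under* (6) *for some $\beta_0\in\{0,be_1,\ldots,be_d\}$ and some $V_x$ with mean $\exp(x^{\rm T}\beta_0)$.*

Thus no procedure can select weak signals uniformly over a fixed neighbourhood of mean-preserving contaminations, whereas (7) does so over the neighbourhood (2). The bound is a worst case over designs. In the linear model with normal covariates, Diakonikolas et al. (2026) reduce the term $\epsilon$ by a logarithmic factor.

### 3·4. *Semiparametric efficiency*

We next ask how well an oracle that knows $S$ but not $G$ could do, and whether it can be matched. Take $\epsilon=0$, and in this subsection write $x$ and $\beta$ for the selected coordinates only.

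*Condition* 5. The number $k$, the active coefficients, $G$ and the law of the active covariates do not depend on $n$. The active covariates are bounded and have a nonsingular covariance matrix.

*Condition* 6. The distribution $G$ is a mixture of two components, either of which may be absent. The first has compact support. Under the second, $\log\nu$ has a density that has finite Fisher information for location and is nonincreasing on some half-line $(w_0,\infty)$.

Condition 6 covers finite mixtures and the gamma, lognormal, inverse Gaussian, log-logistic and log-Cauchy distributions, with or without zero inflation.

Let $P$ be the law of $(x,y)$ and $\ell$ the score for $\beta$. Let $\mathcal N\subset L^2(P)$ be the closed linear span of the scores of one-sided submodels in which only $G$ and the law of $x$ vary. The efficient score $\ell^*$ is the residual from projecting $\ell$ on $\mathcal N$, and $I^*=E(\ell^*\ell^{*\rm T})$ is the efficient information (van der Vaart, 1998, Ch. 25). We attain this bound without estimating $G$.

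Fix a bounded function $\chi$ with two bounded continuous derivatives that vanishes on $(-\infty,0]$ and is positive elsewhere. Consider triples $(t,m,a)$, where $t>0$ is rational, $m\geq0$ is an integer, and $a(x)$ is $\cos(\omega^{\rm T}x)$ or $\sin(\omega^{\rm T}x)$ with $\omega\in\mathbb Q^k$. Enumerate them so that the $j$th has $m\le j$, and for that triple put

$$
w=\chi(x^{\rm T}\beta-\log t),\qquad f=\mathrm{bi}\{m;y,t\exp(-x^{\rm T}\beta)\},
$$

$$
g_j(\beta;P)=P(w)P(waf)-P(wa)P(wf).
$$

Here $P(\cdot)$ denotes expectation, and $f=0$ where $w=0$. By (4), $E(f\mid x)=p_t(m)$ at the true parameter whenever $w>0$. Hence $g_j(\beta_0;P)=0$ for every $G$. The influence function of $g_j(\beta_0;\cdot)$ is

$$
\begin{aligned}
\zeta_j&=wP(waf)+wafP(w)-waP(wf)-wfP(wa)\\
&=w\{aP(w)-P(wa)\}\{f-p_t(m)\}.
\end{aligned} \tag{8}
$$

Let $P_n$ be the empirical distribution, $J=\lceil\log n\rceil$ and $g=(g_1,\ldots,g_J)^{\rm T}$. Obtain $\hat\zeta$ by substituting $P_n$ and $\hat\beta$ into the first line of (8). With $\hat D=\partial g(\hat\beta;P_n)/\partial\beta^{\rm T}$ and $\hat\Gamma=\{P_n(\hat\zeta\hat\zeta^{\rm T})+J^{-1}I\}^{-1}$, define

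$$
\check\beta=\hat\beta-(\hat D^{\rm T}\hat\Gamma\hat D)^{-1}\hat D^{\rm T}\hat\Gamma\,g(\hat\beta;P_n). \tag{9}
$$

THEOREM 5. *Assume the conditions of Corollary 1 with $\epsilon=0$, and Conditions 5 and 6. Then the following hold.*

(a) *The closed linear span of $\zeta_1,\zeta_2,\ldots$ is the orthogonal complement of $\mathcal N$ among the mean-zero functions in $L^2(P)$.*

(b) *The matrix $I^*$ is nonsingular, and $\check\beta$ is efficient:*

$$
n^{1/2}(\check\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n(I^*)^{-1}\ell^*(x_i,y_i)+o_{\rm p}(1).
$$

(c) *If $G$ is a point mass or a gamma distribution, then $(I^*)^{-1}$ is the asymptotic covariance of the oracle maximum likelihood slopes in the corresponding Poisson or negative binomial regression with an intercept.*

Using a growing number of moment conditions is a classical idea (Chamberlain, 1987; Newey, 1988). The substance of the theorem is part (a), which says that the identities (4) contain all the information about $\beta_0$. Efficiency at the Poisson model forces an unbounded influence function, so $\hat\beta$ is preferable to $\check\beta$ when gross errors of the form (6) are a concern.

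These results are specific to the log link for counts. No analogue of Theorem 2(c) exists for logistic regression. With one covariate taking the values $\pm1$, a symmetric random shift of the linear predictor yields another logistic model with a smaller slope, so the slope is not identified.

### 3·5. *Computation and tuning*

The value $\psi(y,y',t)$ is a sum of at most $\min(y,y')+1$ terms, each formed from one-dimensional integrals of binomial probabilities. By Theorem 2(a), the gradient of $\rho_n$ is Lipschitz, with a constant proportional to the largest eigenvalue of the sample covariance of the covariates and free of the responses. Proximal gradient descent with a fixed step therefore solves (7) from any starting point.

The constants in Theorem 3 need not be known for asymptotic purposes. If $r_n\to0$, $kr_n=O(1)$ and $\epsilon=O(r_n)$, one may take $\lambda=l_nr_n$ and $\tau=l_n^3r_n$, where $l_n\to\infty$ sufficiently slowly. We have not analysed data-driven choices.

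## 4. Worked examples

### 4·1. *A spurious interaction*

Take $G=0{\cdot}95\,\delta_1+0{\cdot}05\,\delta_{10}$, one of the contaminations simulated by Avella-Medina & Ronchetti (2018), and consider robust quasilikelihood with Huber constant $1{\cdot}345$. For fitted means below $0{\cdot}28$, the score depends on $y$ only through $1(y\geq1)$. In a cell with uncontaminated mean $\mu$, the population equation is then solved by

$$
\tilde\mu=-\log(0{\cdot}95e^{-\mu}+0{\cdot}05e^{-10\mu}).
$$

In the design of Theorem 1, the cell means $0{\cdot}2$, $0{\cdot}02$, $0{\cdot}02$ and $0{\cdot}002$ have no interaction. The corresponding values of $\log(\tilde\mu/\mu)$ are $0{\cdot}193$, $0{\cdot}346$, $0{\cdot}346$ and $0{\cdot}369$. Each main effect thus has bias $0{\cdot}153$, and an interaction of $-0{\cdot}130$ appears. By Theorem 2, all three biases are zero for the loss (5).

### 4·2. *Efficiency of the bounded score*

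Let $\beta_0=0$ and $y\sim\mathcal P(\mu)$, with $d$ fixed. The efficiency of the unpenalized minimizer of (5) relative to maximum likelihood is the squared correlation between $y$ and $E\{\psi(y,y',0)\mid y\}$. As $q$ concentrates at zero, this tends to

$$
\frac{3\,(E|y-y'|)^2}{4\mu\{1-\sum_m\mathrm{po}(m;\mu)^3\}}.
$$

The value is $0{\cdot}91$ at $\mu=0{\cdot}5$ and $0{\cdot}92$ at $\mu=1$. It tends to $1$ as $\mu\to0$, and to the Wilcoxon efficiency $3/\pi$ as $\mu\to\infty$.

## Appendix

### *Proof of Theorem* 1

Put $m(s,\mu)=\sum_y\mathrm{po}(y;s)\varphi(y,\mu)$. By Condition 1, $m$ and $\partial m/\partial s$ are jointly continuous, $m(\mu,\mu)=0$, and $s\,\partial m/\partial s=b(\mu)$ at $s=\mu$. The mean value theorem, applied to $m(\mu,\tilde\mu)-m(\tilde\mu,\tilde\mu)$, gives

$$
m(\mu,\tilde\mu)=\{b(\mu)+o(1)\}\log(\mu/\tilde\mu)\qquad(\tilde\mu\to\mu). \tag{A1}
$$

The function $h_\mu(v)=m(v\mu,\mu)/b(\mu)$ is bounded by $\gamma(\mu)$ on $[0,\infty)$ and has $h_\mu'(1)=1$. It extends to an entire function with

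$$
|h_\mu(v)|\le\gamma(\mu)\exp(2\mu|v|)\qquad(v\in\mathbb C). \tag{A2}
$$

Suppose the theorem is false. Fix $\mu$ and take the parameter with cell means $\mu,\mu/2,\mu/2,\mu/4$. The design is saturated, so the population equations hold cell by cell. By (A1), we can choose $\mathcal O$ so that the true parameter is the only solution in $\mathcal O$ when $\alpha=0$.

For each two-point $H$ with mean one, there is then a sequence $\alpha\to0$ along which solutions with $\beta_3=0$ exist in $\mathcal O$. By compactness they converge to the true parameter. In a cell with mean $\mu'$, the fitted mean $\tilde\mu$ satisfies

$$
(1-\alpha)m(\mu',\tilde\mu)+\alpha\int m(\nu\mu',\tilde\mu)\,{\rm d}H(\nu)=0,
$$

so (A1) gives $\log(\tilde\mu/\mu')=\alpha\int h_{\mu'}\,{\rm d}H+o(\alpha)$. Taking the interaction contrast, we obtain $\int F_\mu\,{\rm d}H=0$, where $F_\mu=h_\mu-2h_{\mu/2}+h_{\mu/4}$.

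If $H$ has atoms $u<1<v$, this reads $(v-1)F_\mu(u)+(1-u)F_\mu(v)=0$. Since $F_\mu$ is bounded on $[0,\infty)$, letting $v\to\infty$ shows that it vanishes on $(0,1)$, and hence on $\mathbb C$. This holds for every $\mu$, so $h_{2^{-j}}$ is affine in $j$ and

$$
h_1=(j+1)h_{2^{-j}}-jh_{2^{-j-1}}\qquad(j\geq 0).
$$

By (A2) and Condition 2, $\log|h_1(v)|\le o(2^j)+2^{1-j}|v|$, where the first term does not depend on $v$. Given $\theta>0$, choose $j$ with $\theta|v|^{-1/2}\le2^{-j}<2\theta|v|^{-1/2}$. Then $\log|h_1(v)|\le\{4\theta+o(1)\}|v|^{1/2}$ as $|v|\to\infty$.

Hence $u\mapsto h_1(u^2)$ has exponential type zero and is bounded on the real line. By Bernstein's inequality, an entire function of exponential type $\theta$ that is bounded by $B$ on the real line has derivative bounded there by $\theta B$ (Boas, 1954, Theorem 11.1.2). So $h_1$ is constant, contradicting $h_1'(1)=1$. $\square$

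### *Proof of Theorem* 2

(a) Boundedness is clear, and monotonicity holds because $p\circ y$ is stochastically increasing in $p$. For $t\ge0$ we can write $\psi(y,y',t)=\int_0^\infty F(w)q(w-t)\,{\rm d}w$ with $|F|\le1$, and similarly for $t\le0$. Thus $\psi$ is Lipschitz with constant $\int|q'|$.

(b) Let $\Lambda_0(u,v)=\sum_{i,j}p_{e^u}(i)p_{e^v}(j)\,\mathrm{sign}(i-j)$ and $\Lambda(u,v)=E\{\Lambda_0(u-W,v-W')\}$. Then $\Lambda$ is antisymmetric. It is the convolution of a function bounded by one with $q\otimes q$, so its derivatives up to order two are bounded by a constant depending only on $q$. Put $\kappa(u)=\partial_1\Lambda(u,u)=-\partial_2\Lambda(u,u)$. By (4),

$$
E\{\psi(y,y',t')\mid x,x'\}=\Lambda(x^{\rm T}\beta_0-t'_+,\;x'^{\rm T}\beta_0-t'_-).
$$

When $t'=z^{\rm T}\beta_0+t$, both arguments lie within $|t|$ of $\eta$, and the first minus the second equals $-t$. A Taylor expansion at $(\eta,\eta)$ gives the stated inequality.

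To bound $\kappa$ below, let $N$ and $N'$ be independent copies of a $\mathcal P(\nu e^{u-W})$ variable, with marginal mass function $p$. Thinning $N$ cannot increase $\mathrm{sign}(N-N')$, so counting only ties gives

$$
\Lambda(u,u)-\Lambda(u-t,u)\ge\sum_jp(j)^2(1-e^{-jt})\qquad(t>0).
$$

By Fatou's lemma, $\kappa(u)\ge\sum_jjp(j)^2$.

Choose $0<a_1<a_2$ with $\theta=\mathrm{pr}(a_1\le\nu e^{-W}\le a_2)>0$, and let $j_0=1+\lfloor2a_2e^u\rfloor$. The identity $j\,\mathrm{po}(j;\mu)=\mu\,\mathrm{po}(j-1;\mu)$ and Markov's inequality give $\sum_{j\le j_0}jp(j)\ge\theta a_1e^u/2$. By the Cauchy–Schwarz inequality,

$$
\kappa(u)\ge j_0^{-2}\Big\{\sum_{j\le j_0}jp(j)\Big\}^2\ge\Big(\frac{\theta a_1e^u}{2+4a_2e^u}\Big)^2>0. \tag{A3}
$$

(c) The conditional expectation in (b) is nonincreasing in $t$, and it vanishes at zero with a negative derivative. Its sign is therefore opposite to that of $t$. For $v\ne0$ we have $\mathrm{pr}(z^{\rm T}v\ne0)>0$, so $E\{\rho_n(\beta_0+tv)\}$ has a positive derivative at every $t>0$. $\square$

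### *Proof of Theorem* 3

The constants $c$ and $C$ depend only on $K$ and $q$, and may change from line to line. Let $L\geq 4$ be a constant to be chosen, on which they do not depend. Take $c_0=L^{-2}$ and $C_0\geq1$, and put

$$
R=L(k^{1/2}\lambda+\epsilon),\qquad\mathcal B=\{v:\|v\|_2\le1,\ \|v\|_1\le R/r_n\}.
$$

Then $k^{1/2}r_n\le R\le1/L$, and in particular $k\le n$.

*Step* 1: *the population gradient.* By (A3) and Condition 3, $\kappa\ge c$ on $[-K,\infty)$. Condition 4 then shows that the eigenvalues of $M$ lie in $[c,C]$. Gross errors change the conditional mean of $\psi$ by at most $4\epsilon$. Theorem 2(b) and the sub-Gaussian moment bounds therefore give

$$
\|E\{\nabla\rho_n(\beta_0+\Delta)\}-M\Delta\|_2\le C(\|\Delta\|_2^2+\epsilon). \tag{A4}
$$

*Step* 2: *the linear term.* Since $\psi(y',y,-t)=-\psi(y,y',t)$, the gradient is a U-statistic with the symmetric kernel $-z\psi(y,y',z^{\rm T}\beta)$. Write $U_n$ for the average over pairs. By Hoeffding (1963, § 5), $U_n$ is an average over permutations of means of $N=\lfloor n/2\rfloor$ independent pairs. Moment bounds for such means, and for their suprema, transfer to $U_n$ by Jensen's inequality. In particular, $v^{\rm T}\xi$ has sub-Gaussian norm at most $C\|v\|_2n^{-1/2}$.

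Define $\Delta^\circ$ by $\Delta_S^\circ=M_{SS}^{-1}\xi_S$ and $\Delta^\circ_{S^c}=0$, so that $M\Delta^\circ-\xi$ vanishes on $S$. Each coordinate of $\Delta^\circ$ and of $M\Delta^\circ-\xi$ has the form $v^{\rm T}\xi$, with $v$ nonrandom and $\|v\|_2\le C$. Hence, with probability at least $1-1/d$,

$$
\|\Delta^\circ\|_\infty+\|M\Delta^\circ-\xi\|_\infty\le Cr_n. \tag{A5}
$$

*Step* 3: *the remainder.* We use the following result of Dirksen (2015, Theorem 5.5 and Corollary 5.7). Let $\mathcal F$ be a class of functions with sub-Gaussian norms at most $C$, and let $\gamma_2$ be its Talagrand functional in the sub-Gaussian metric. For the empirical measure $P_N$ of $N$ independent copies and any $t\ge1$, with probability at least $1-e^{-t}$,

$$
\sup_{f\in\mathcal F}|P_N(f^2)-E(f^2)|\le C\big\{\gamma_2^2/N+\gamma_2/N^{1/2}+(t/N)^{1/2}+t/N\big\}.
$$

For $u,v\in\mathcal B$, let $f_u=z^{\rm T}u$ and

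$$
h_v=R^{-1}\big[\psi(y,y',z^{\rm T}\beta_0)-\psi\{y,y',z^{\rm T}(\beta_0+Rv)\}\big].
$$

By Theorem 2(a), the maps $(u,v)\mapsto f_u\pm h_v$ vanish at zero and are $C$-Lipschitz from the Euclidean to the sub-Gaussian norm. The Gaussian width of $\mathcal B$ is at most $C(R/r_n)(\log d)^{1/2}=Cn^{1/2}R$. By the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1), the Euclidean $\gamma_2$ of a set is at most a constant times its Gaussian width. Both classes thus have $\gamma_2\le Cn^{1/2}R$.

Integrating the tail bound and using $4f_uh_v=(f_u+h_v)^2-(f_u-h_v)^2$, we find that $\sup_{u,v\in\mathcal B}|(U_n-E)(f_uh_v)|$ has $L^{\log d}$ norm at most $CR$. By Markov's inequality, it is at most $CR$ with probability at least $1-1/d$.

Any $u\ne0$, divided by $\|u\|_2+r_n\|u\|_1/R$, lies in $\mathcal B$. So, for all $u$ and all $\Delta\in R\mathcal B$,

$$
\big|u^{\rm T}[\nabla\rho_n(\beta_0+\Delta)-E\{\nabla\rho_n(\beta_0+\Delta)\}+\xi]\big|\le CR^2\|u\|_2+CRr_n\|u\|_1.
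$$

Combine this with (A4), (A5) and $r_n\|u_S\|_1\le R\|u\|_2$. For $C_0$ large we obtain $\|\Delta^\circ\|_\infty\le\lambda/4$ and

$$
\big|u^{\rm T}\{\nabla\rho_n(\beta_0+\Delta)-M(\Delta-\Delta^\circ)\}\big|\le\tfrac14\lambda\|u_{S^c}\|_1+C(R^2+\epsilon)\|u\|_2 \tag{A6}
$$

for all $u$ and all $\Delta\in R\mathcal B$. The rest of the proof is deterministic, and uses (A6) only with $\lambda/2$ in place of $\lambda/4$.

*Step* 4: *one convex problem.* Let $\beta^\circ=\beta_0+\Delta^\circ$. Let $A$ be any set whose symmetric difference with $S$ satisfies $|A\triangle S|\le k$, and put

$$
F(u)=\rho_n(\beta^\circ+u)+\lambda\|(\beta^\circ+u)_{A^c}\|_1.
$$

The left derivative of $t\mapsto F(tu)$ at $t=1$ is at least

$$
u^{\rm T}\nabla\rho_n(\beta^\circ+u)+\lambda\|u_{(A\cup S)^c}\|_1-\lambda\|u_{S\setminus A}\|_1.
$$

If $\Delta^\circ+u\in R\mathcal B$, then by (A6) this is at least

$$
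\Phi(u)=c\|u\|_2^2-b\|u\|_2+\tfrac12\lambda\|u_{(A\cup S)^c}\|_1,\qquad b=C(R^2+\epsilon)+\lambda|A\triangle S|^{1/2}.
$$

The inequality $\Phi(u)\le0$ implies

$$
\|u\|_2\le b/c,\qquad\|u\|_1\le(2k)^{1/2}b/c+2b^2/(c\lambda).
$$

Now $b\le CR/L$, $k^{1/2}\le R/r_n$ and $\lambda\ge r_n$. For $L$ large, it follows that $\{u:\Phi(u)\le0\}\subset(R/4)\mathcal B$. Also $\Delta^\circ\in(R/4)\mathcal B$.

The left derivative is therefore positive at every boundary point of $(R/2)\mathcal B$. By convexity, $F$ attains its minimum, and all its minimizers lie in $(R/2)\mathcal B$. At a minimizer the left derivative is nonpositive, so $\Phi(u)\le0$ and

$$
\|u\|_2\le C(R^2+\epsilon)+C\lambda|A\triangle S|^{1/2}. \tag{A7}
$$

The same argument applies when $A=S$ and $u$ is restricted to be supported on $S$. Taking $A=\emptyset$ proves (a).

*Step* 5: *iteration.* Let $a_t=|A_t\triangle S|^{1/2}$, so that $a_0=k^{1/2}$. Every $j\in A_t\triangle S$ has $|\beta_j^{(t)}-\beta_j^\circ|\ge\tau/2$. Since $R^2\le2L^2(k\lambda^2+\epsilon)$, (A7) shows that for $C_1$ large,

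$$
a_t\le2\|\beta^{(t)}-\beta^\circ\|_2/\tau\le1/4+a_{t-1}/2
$$

whenever $a_{t-1}\le k^{1/2}$. By induction this holds for all $t$, and $a_T\le1/2+2^{-T}k^{1/2}<1$. Thus $A_T=S$. The restricted version of (A7), together with $\|\Delta^\circ\|_\infty\le\lambda/4$, gives the two bounds in (b). $\square$

### *Proofs of Corollaries* 1 *and* 2

In Corollary 1, part (a) follows from $A_T=S$ and $\|\hat\beta-\beta_0\|_\infty\le\tau$. For part (b), Theorem 3 reduces the problem to $n^{1/2}v^{\rm T}M_{SS}^{-1}\xi_S$. Here $v^{\rm T}M_{SS}^{-1}\xi_S$ is a centred U-statistic whose kernel has bounded sub-Gaussian norm. Its degenerate part has variance $O(n^{-2})$, and its linear part has variance $\sigma_n^2/n$. Lyapunov's theorem applies if $\sigma>0$, and Chebyshev's inequality if $\sigma=0$.

In Corollary 2, at most a fraction $2\epsilon'$ of the pairs is affected. At every $\beta$, the gradient therefore changes by at most $8B\epsilon'\le\lambda/4$ in each coordinate. Hence (A6) holds for the altered sample with $\lambda/2$ in place of $\lambda/4$ and with the enlarged $\epsilon$. The loss is still convex, so Steps 4 and 5 apply. $\square$

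### *Proof of Theorem* 4

Either $b\le2cr_n$ or $b\le2c\epsilon$, and $b\le1$ for small $c$.

In the first case, take $V_x=\mathcal P\{\exp(x^{\rm T}\beta_0)\}$. The Kullback–Leibler divergence of one observation under $be_j$ from one under $0$ is $b\sinh b-\cosh b+1\le b^2$. By Fano's inequality, the average error probability is at least $1-(nb^2+\log2)/\log d$, which exceeds $1/3$ for small $c$.

In the second case, we adapt the two-point argument of Chen et al. (2018). Let $f_0=\mathrm{po}(\cdot;1)$ and $f_1=\mathrm{po}(\cdot;e^{bx_1})$, so that $\sum_y(1+y)|f_1(y)-f_0(y)|\le Cb$. For $j=0,1$, define $V^{(j)}_x$ by

$$
\epsilon V^{(j)}_x=(1-\epsilon)(f_{1-j}-f_j)_++\big\{\epsilon-(1-\epsilon)\|f_1-f_0\|_1/2\big\}\delta_0.
$$

For small $c$ these are probability distributions with means below $e^{-1}$, and $(1-\epsilon)f_j+\epsilon V_x^{(j)}$ does not depend on $j$.

Mix each $V_x^{(j)}$, with weight $n^{-2}$, with a count distribution whose mean is chosen to make the overall mean equal that of $f_j$. The two sample distributions then differ by at most $1/n$ in total variation. Their parameters have different supports, so the two error probabilities sum to at least $1-1/n\ge4/5$. $\square$

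### *Proof of Theorem* 5

By Corollary 1, we may work with the active covariates and with a root-$n$-consistent $\hat\beta$. Constants may now depend on $P$. The variable $s=\exp(x^{\rm T}\beta_0)$ is bounded away from zero and has a finite essential supremum $s_1$.

*Step* 1: *three preliminary facts.* First, the model is differentiable in quadratic mean in $\beta$. To see this, suppose that we also observe the component of $G$, together with $\nu$ for the first component and $x^{\rm T}\beta+\log\nu$ for the second. The enlarged model is differentiable by Condition 6, and this property is preserved by measurable maps (van der Vaart, 1998, Lemma 25.34).

Second, for $1/2\le\theta\le1$,

$$
p_{\theta s}(y)\le Cp_s(y). \tag{A8}
$$

Indeed, choose $\bar\nu>2e^{w_0}$ beyond the support of the first component. For $\nu\le\bar\nu$ we have $\mathrm{po}(y;\theta s\nu)\le\exp(s_1\bar\nu)\mathrm{po}(y;s\nu)$. If $\phi$ is the density of $\log\nu$ under the second component, its monotonicity gives

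$$
\int_{\log\bar\nu}^\infty\mathrm{po}(y;\theta se^u)\phi(u)\,{\rm d}u=\int_{\log(\theta\bar\nu)}^\infty\mathrm{po}(y;se^u)\phi(u-\log\theta)\,{\rm d}u\le\int\mathrm{po}(y;se^u)\phi(u)\,{\rm d}u.
$$

Third, $\mathrm{po}(y;sv)/p_s(y)\in L^2(P)$ for every $v\ge0$. This follows from $p_s(y)\ge G([a_1,a_2])e^{-sa_2}(sa_1)^y/y!$, where $0<a_1<a_2$ and $G([a_1,a_2])>0$.

*Step* 2: *proof of* (a). For $h\in L^2(P)$ with mean zero, we show that the following are equivalent: (i) $h$ is in the closed span of the $\zeta_j$; (ii) $h\perp\mathcal N$; and (iii)

$$
E(h\mid x)=0,\qquad E\Big\{\sum_yh(x,y)\,\mathrm{po}(y;sv)\Big\}=0\quad(v\ge0). \tag{A9}
$$

The functional $g_j(\beta_0;\cdot)$ vanishes along every nuisance submodel. Differentiating shows that $\zeta_j\perp\mathcal N$, so (i) implies (ii).

The space $\mathcal N$ contains all bounded mean-zero functions of $x$. It also contains $\mathrm{po}(y;sv)/p_s(y)-1$, the score of the path $(1-t)G+t\delta_v$. So (ii) implies (iii).

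Now assume (iii), and let $u\in L^2(P)$ be orthogonal to all the $\zeta_j$. To obtain (i), it suffices to show that $E(uh)=0$. Since $h$ and the $\zeta_j$ have conditional mean zero, we may suppose that $E(u\mid x)=0$. For $0<t\le s$, put

$$
c_m(t;x)=\sum_yu(x,y)\,p_s(y)\,\mathrm{bi}(m;y,t/s),
$$

which is continuous in $t$ for almost every $x$.

By (8), $E[w\{aP(w)-P(wa)\}c_m(t;x)]=0$ for every triple. Uniqueness of Fourier transforms shows that, for rational $t$, $c_m(t;x)$ is almost surely constant on $\{s>t\}$. By continuity, there is a set $\mathcal X$ of probability one such that

$$
c_m(t;x)=c_m(t;x^*)\qquad\{x,x^*\in\mathcal X;\ m\geq0;\ t<\min(s,s^*)\}, \tag{A10}
$$

where $s^*=\exp(x^{*\rm T}\beta_0)$. We may also assume that $s\le s_1$ and $E(u^2\mid x)<\infty$ on $\mathcal X$.

Fix $1/2\le\theta<1$ and set $h_\theta(x,y)=\sum_mh(x,m)\,\mathrm{bi}(m;y,\theta)$. By Jensen's inequality, (4) and (A8),

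$$
E(h_\theta^2)\le E\Big\{\sum_mh(x,m)^2p_{\theta s}(m)\Big\}\le CE(h^2). \tag{A11}
$$

Choose $x^*\in\mathcal X$ with $s^*>\theta s_1$. Applying (A10) with $t=\theta s$ gives

$$
E(uh_\theta)=E\Big\{\sum_mh(x,m)\,c_m(\theta s;x^*)\Big\}=\sum_yu(x^*,y)\,p_{s^*}(y)\,\bar h(y),
$$

where $\bar h(y)=E\{\sum_mh(x,m)\,\mathrm{bi}(m;y,\theta s/s^*)\}$, the expectation being over $x$. All the sums converge absolutely, by the Cauchy–Schwarz inequality and the second bound in (A11).

For every $\mu\ge0$, (A9) gives

$$
\sum_y\bar h(y)\,\mathrm{po}(y;\mu)=E\Big\{\sum_mh(x,m)\,\mathrm{po}(m;s\theta\mu/s^*)\Big\}=0,
$$

with absolute convergence by the third fact in Step 1. A vanishing power series has vanishing coefficients, so $\bar h=0$ and $E(uh_\theta)=0$.

Finally, $h_\theta\to h$ in $L^2(P)$ as $\theta\to1$. This holds for bounded functions by dominated convergence. It extends to all of $L^2(P)$ by (A11), which does not use (A9). Hence $E(uh)=0$.

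*Step* 3: *nonsingularity.* Let $P_\beta$ be the model distribution with the nuisance parameters held fixed, and put $D_j=\partial g_j(\beta_0;P)/\partial\beta^{\rm T}$. The identity

$$
p\,\partial\,\mathrm{bi}(m;y,p)/\partial p=m\,\mathrm{bi}(m;y,p)-(m+1)\,\mathrm{bi}(m+1;y,p)
$$

shows that, for the $j$th triple, $w$, $wa$, $wf$ and $waf$ and their first two derivatives in $\beta$ are bounded by $Cj^2$. We may therefore differentiate $g_j(\beta;P_\beta)=0$ to obtain

$$
D_j=-E(\zeta_j\ell^{\rm T})=-E(\zeta_j\ell^{*\rm T}).
$$

If $v^{\rm T}\ell^*=0$, then $D_jv=0$ for all $j$. Take $m=0$ and $t$ below the essential infimum of $s$. By (4), $E(f\mid x)$ is $p_{t'}(0)$ with $t'=t\exp\{-x^{\rm T}(\beta-\beta_0)\}$, and its derivative at $\beta_0$ in the direction $v$ is $p_t(1)x^{\rm T}v$. Thus

$$
D_jv=p_t(1)\{P(w)P(wa\,x^{\rm T}v)-P(wa)P(w\,x^{\rm T}v)\}.
$$

If this vanishes for all $a$, then $x^{\rm T}v$ is constant, so $v=0$. Hence $I^*$ is nonsingular.

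*Step* 4: *the expansion.* Let $D$ and $\zeta$ collect the first $J$ of the $D_j$ and $\zeta_j$. Put $\Gamma=\{E(\zeta\zeta^{\rm T})+J^{-1}I\}^{-1}$ and $\ell_J=-D^{\rm T}\Gamma\zeta$. The $i$th coordinate of $\ell_J$ is $v^{\rm T}\zeta$, where $v$ minimizes

$$
E(\ell_i^*-v^{\rm T}\zeta)^2+\|v\|_2^2/J.
$$

By (a), comparison with fixed finite combinations of the $\zeta_j$ shows that this minimum tends to zero. Therefore $\ell_J\to\ell^*$ in $L^2(P)$, and $D^{\rm T}\Gamma D=E(\ell_J\ell^{*\rm T})\to I^*$.

The operator norms of $\Gamma$ and $\hat\Gamma$ are at most $J$. The derivative bounds in Step 3, Chebyshev's inequality and Taylor's theorem then give

$$
\|\hat D-D\|+\|\hat\Gamma-\Gamma\|=O_{\rm p}(J^Cn^{-1/2}),\qquad
g(\hat\beta;P_n)=P_n(\zeta)+D(\hat\beta-\beta_0)+O_{\rm p}(J^C/n).
$$

Substituting into (9), we find

$$
\check\beta-\beta_0=(D^{\rm T}\Gamma D)^{-1}P_n(\ell_J)+O_{\rm p}(J^C/n).
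$$

Since $J=\lceil\log n\rceil$ and $n^{1/2}P_n(\ell_J-\ell^*)\to0$ in mean square, (b) follows.

*Step* 5: *proof of* (c). Let $\mu=sE(\nu)$ and $\vartheta=\mathrm{var}(\nu)/\{E(\nu)\}^2$. In both models $\ell=xu_0$, where $u_0=(y-\mu)/(1+\vartheta\mu)$. The function $u_0$ is the score for rescaling $G$, so it belongs to $\mathcal N$.

Let $\bar x$ be the mean of $x$ weighted by $\mu/(1+\vartheta\mu)$, and put $h=(x-\bar x)u_0$. Then $E(h\mid x)=0$, and

$$
E\Big\{\sum_yh(x,y)\,\mathrm{po}(y;sv)\Big\}=\Big\{\frac v{E(\nu)}-1\Big\}E\Big\{\frac{(x-\bar x)\mu}{1+\vartheta\mu}\Big\}=0.
$$

By Step 2, $h\perp\mathcal N$, so $\ell^*=h$. This is also the efficient score for the slopes in the parametric model with an unknown intercept. $\square$

## References

Aeberhard, W. H., Cantoni, E. & Heritier, S. (2014). Robust inference in the negative binomial regression model with an application to falls data. *Biometrics* **70**, 920–31.

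Avella-Medina, M. & Ronchetti, E. (2018). Robust and consistent variable selection in high-dimensional generalized linear models. *Biometrika* **105**, 31–44.

Boas, R. P. (1954). *Entire Functions*. New York: Academic Press.

Brill, B., Amir, A. & Heller, R. (2020). Testing for differential abundance in compositional counts data, with application to microbiome studies. arXiv:1904.08937.

Cantoni, E. & Ronchetti, E. (2001). Robust inference for generalized linear models. *J. Am. Statist. Assoc.* **96**, 1022–30.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Economet.* **34**, 305–34.

Chen, M., Gao, C. & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46**, 1932–60.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. & Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

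Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Prob.* **20**, no. 53.

Fan, J., Liu, H., Sun, Q. & Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**, 814–41.

Gourieroux, C., Monfort, A. & Trognon, A. (1984). Pseudo maximum likelihood methods: Applications to Poisson models. *Econometrica* **52**, 701–20.

Gurmu, S., Rilstone, P. & Stern, S. (1999). Semiparametric estimation of count regression models. *J. Economet.* **88**, 123–50.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator. *J. Economet.* **35**, 303–16.

Han, F., Ji, H., Ji, Z. & Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. *Electron. J. Statist.* **11**, 4347–403.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

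Honoré, B. E. & Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *J. Economet.* **64**, 241–78.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* **43**, 1449–58.

Kang, X. & Kang, L. (2026). Robust and sparse generalized linear models for high-dimensional data via maximum mean discrepancy. arXiv:2602.21132.

Lerasle, M. & Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Li, J. & Tibshirani, R. J. (2013). Finding consistent patterns: A nonparametric approach for identifying differential expression in RNA-Seq data. *Statist. Meth. Med. Res.* **22**, 519–36.

Lin, D. Y., Wei, L. J. & Ying, Z. (1998). Accelerated failure time models for counting processes. *Biometrika* **85**, 605–18.

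Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Economet.* **38**, 301–39.

Szegő, G. (1975). *Orthogonal Polynomials*. Providence, Rhode Island: American Mathematical Society, 4th ed.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Heidelberg: Springer.

Tsiatis, A. A. & Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika* **91**, 835–48.

Valdora, M. & Agostinelli, C. (2025). Robust penalized estimators for high-dimensional generalized linear models. arXiv:2312.04661.

Valdora, M. & Yohai, V. J. (2026). Robust estimation in generalized linear models based on the normal quantiles of the probability integral transformation. arXiv:2608.29385.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, L., Peng, B., Bradic, J., Li, R. & Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Am. Statist. Assoc.* **115**, 1700–14.

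Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–93.

Zhou, L., Wang, B. & Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *J. Am. Statist. Assoc.* **119**, 1500–12.
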